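# The Relative Efficiency of npEM and Maximum Smoothed Likelihood for Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The npEM and maximum smoothed likelihood algorithms for mixtures of product densities differ only in their E-steps, and simulations have suggested that they are interchangeable. We show that they are not. We assume a Gaussian kernel, a bandwidth proportional to $n^{-1/5}$, at least three coordinates, and smooth, positive, linearly independent marginals with comparable and sufficiently light tails. For each algorithm, we prove that fixed points near the truth exist with probability tending to one, and we find their limiting distribution and integrated squared error. The asymptotic variance of an npEM density estimate is always the larger one, by a factor strictly between $1$ and $\sqrt2$. For normal location mixtures the biases agree, so smoothed likelihood has the smaller error for every marginal density and every bandwidth constant. An example with one rough component reverses the ranking.

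**Keywords:** EM algorithms, equivalent kernels, missing information, nonparametric mixtures

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent observations on $\mathbb R^r$, $r\ge3$, with density
$$g(\mathbf x)=\sum_{j=1}^m\lambda_jf_j(\mathbf x),\qquad f_j(\mathbf x)=\prod_{k=1}^rf_{jk}(x_k).\tag{1}$$
Here $m\ge2$ is known, the weights are positive, and the $f_{jk}$ have no parametric form. The letters $j,j'$ will label components and $k,l$ coordinates. Extending Hall and Zhou (2003), Allman et al. (2009) showed that (1) is identifiable when the marginals in each coordinate are linearly independent.

Two closely related algorithms fit this model. The npEM algorithm of Benaglia et al. (2009) alternates between posterior probabilities and weighted kernel density estimates. Levine et al. (2011) smooth the logarithm of each estimate before computing the posterior probabilities, which makes the iteration monotone for a smoothed likelihood. Their simulations found no clear winner in integrated squared error. The extra smoothing thus appears to buy monotonicity and nothing else. We ask whether it also changes the accuracy of the estimates.

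Existing theory does not decide this. Zhu and Hunter (2016) proved that a smoothed likelihood maximizer exists, and Yu et al. (2014) studied the method with known mixing proportions. Du Roy de Chaumaray et al. (2025) proved consistency in model (1), with a bound on the $L_1$ error of the densities that is at best of order $n^{-1/5}$. Limit distributions are known for the series estimators of Bonhomme et al. (2016) and the histogram-based weights of Gassiat et al. (2018). We know of none for either algorithm in model (1).

Under the conditions of Section 2, we find both limit distributions at the rate $n^{-2/5}$ (Theorem 1). Smoothing the E-step always lowers the asymptotic variance of the density estimates. It leaves all the biases unchanged exactly when the log likelihood ratios between components are harmonic (Theorem 2). For normal location mixtures there is therefore a clear winner: npEM needs up to 41% more observations to match smoothed likelihood (Theorem 3). Other mixtures can favor npEM (Theorem 4).

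Several of our tools have a history. Equivalent kernels go back to Silverman (1984), and Eggermont and LaRiccia (1999) used one for a penalized density estimator. Dempster et al. (1977) identified the derivative of an EM map with the fraction of missing information. Volobouev (2014) derived error propagation formulas for the smoothed EM algorithm of Silverman et al. (1990). Our separation of local noise from a bias solving an integral equation resembles the analysis of backfitting by Mammen et al. (1999). Groeneboom et al. (2010) compared two smoothed likelihood estimators for current status data, finding equal variances and different biases.

Two difficulties are particular to our problem. No objective function is available for npEM, and in normal tails the fraction of missing information tends to one. We handle them with an inequality shared by both algorithms (Lemma 3) and a weighted supremum norm.

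## 2 Linearizing the iteration

Let $K_b$ be the $N(0,b^2)$ density, $\mathcal S_b\phi=K_b*\phi$, and $\mathcal N_b\phi=\exp(\mathcal S_b\log\phi)$. We fix $c>0$, take $h=cn^{-1/5}$, and write $\mathcal S=\mathcal S_h$, $\mathcal N=\mathcal N_h$. Expectation under $g$ is denoted by $P$ or $E$, expectation under $f_j$ by $E_j$, and the sample average by $P_n$.

Given weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$, the M-step of both algorithms is
$$\hat\lambda_j=\frac1n\sum_iw_{ij},\qquad \hat p_{jk}(x)=\hat\lambda_j\hat f_{jk}(x)=\frac1n\sum_iw_{ij}K_h(x-X_{ik}).\tag{2}$$
We index npEM by $\nu=1$ and the smoothed algorithm by $\nu=2$. The E-step replaces $w_{ij}$ by $\Phi_j(\mathbf X_i)$, where $\sum_j\Phi_j=1$ and
$$\Phi_j(\mathbf x)\propto\hat\lambda_j^{1-r}\prod_ke_{jk}(x_k),\qquad e_{jk}=\begin{cases}\hat p_{jk},&\nu=1,\\ \mathcal N\hat p_{jk},&\nu=2.\end{cases}\tag{3}$$

Put $p_{jk}=\lambda_jf_{jk}$, $g_k=\sum_jp_{jk}$, $\pi_{jk}=p_{jk}/g_k$, $D_k=\operatorname{diag}(p_{1k},\dots,p_{mk})$, and $w_j^*=\lambda_jf_j/g$. Call a function of $x_k$ *tame* if it is $O(g_k^{-\epsilon})$ for every $\epsilon>0$. We assume throughout:

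- **(A1)** For each $k$, the densities $f_{1k},\dots,f_{mk}$ are linearly independent.
- **(A2)** $0<f_{jk}(x)\le C(1+|x|)^{-11}$, and $\log f_{jk}$ has bounded continuous second and third derivatives.
- **(A3)** Each $1/\pi_{jk}$ is tame.

These conditions cover the normal and $t(10)$ models simulated by Levine et al. (2011).

Since $\log f_{jk}$ is bounded above, (A2) gives $|(\log f_{jk})'|^2\le C\log(C/f_{jk})$. Hence $(\log f_{jk})'$ and $\partial w_j^*/\partial x_k$ have tame bounds. Also, $\int g_k^\alpha<\infty$ for $\alpha>1/11$. By (A1), there are bounded functions $\psi_{jk}$ with $\int\psi_{jk}f_{j'k}=1\{j=j'\}$.

Define $m\times m$ matrices by
$$Q_k(x)_{jj'}=E_j[w^*_{j'}\mid X_k=x],\qquad J_k(x)=I-Q_k(x).$$
The matrix $J_k(x)$ is the local fraction of missing information. It would vanish if the other coordinates revealed the component label.

**Lemma 1.** *The matrix $J_k(x)$ is self-adjoint for $\langle\alpha,\alpha'\rangle_x=\sum_j\pi_{jk}(x)\alpha_j\alpha_j'$. Its eigenvalues lie in $[0,1)$, and $0$ is simple with eigenvector $\mathbf 1$. If $\kappa_k(x)$ is the largest eigenvalue, then $1/(1-\kappa_k)$ is tame.*

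**Proof:** We have $\pi_{jk}(Q_k)_{jj'}=E[w_j^*w_{j'}^*\mid X_k=x]$, which is symmetric in $j,j'$. By Jensen's inequality and (A1),
$$\langle\alpha,Q_k\alpha\rangle_x=E[(\alpha^\top\mathbf w^*)^2\mid X_k=x]\ge\Big\|\sum_j\pi_{jk}(x)\alpha_j\prod_{l\ne k}f_{jl}\Big\|_1^2\ge C^{-1}\sum_j\pi_{jk}(x)^2\alpha_j^2.\tag{4}$$
Since $Q_k$ is a stochastic matrix with positive entries, the Perron–Frobenius theorem and (A3) complete the proof. □

An *array* $\mathbf u$ consists of a vector $\mathbf u_0\in\mathbb R^m$ and functions $\mathbf u_k:\mathbb R\to\mathbb R^m$. These represent relative changes in the $\lambda_j$ and the $p_{jk}$. We use the norms
$$|\mathbf u|_1=|\mathbf u_0|+\sum_k\int|\mathbf u_k|g_k,\qquad\|\mathbf u\|_{(\alpha)}=|\mathbf u_0|+\max_k\sup_xg_k(x)^\alpha|\mathbf u_k(x)|.$$
To $\mathbf u$ we associate $z_j(\mathbf x)=\sum_ku_{jk}(x_k)-(r-1)u_{j0}$ and $\bar z=\sum_jw_j^*z_j$. The linearization of the unsmoothed population iteration is
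$$(\mathcal L\mathbf u)_{j0}=E_j[z_j-\bar z],\qquad(\mathcal L\mathbf u)_{jk}(x)=E_j[z_j-\bar z\mid X_k=x].$$
Write $\mathcal L=\mathcal J+\mathcal C$, where $(\mathcal J\mathbf u)_k=J_k\mathbf u_k$ and $(\mathcal J\mathbf u)_0=0$. The coordinates are independent under $f_j$, so
$$|(\mathcal C\mathbf u)_k|\le C|\mathbf u|_1,\qquad|(\mathcal C\mathbf u)_k'|\le(\text{tame})\cdot|\mathbf u|_1.\tag{5}$$
For square-integrable $\mathbf u$, the additive function $\tilde z_j$ associated with $\mathcal L\mathbf u$ is the $L_2(f_j)$ projection of $z_j-\bar z$ onto additive functions. Consequently,
$$\sum_j\lambda_jE_j[z_j\tilde z_j]=\sum_j\lambda_jE_jz_j^2-E\bar z^2=E\sum_jw_j^*(z_j-\bar z)^2.\tag{6}$$

**Lemma 2.** *Let $0\le s\le1$, $0\le\alpha\le0.9$, and $\|\mathbf y\|_{(\alpha)}<\infty$. The equation $\mathbf u=s\mathcal L\mathbf u+\mathbf y$ has a unique solution with $|\mathbf u|_1<\infty$. For every $\epsilon>0$ it satisfies $\|\mathbf u\|_{(\alpha+\epsilon)}\le C_\epsilon\|\mathbf y\|_{(\alpha)}$, uniformly in $s$.*

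**Proof:** The equation is equivalent to
$$\mathbf u=\mathcal K_s\mathbf u+(I-s\mathcal J)^{-1}\mathbf y,\qquad\mathcal K_s=s(I-s\mathcal J)^{-1}\mathcal C.\tag{7}$$
The matrices $(I-sJ_k)^{-1}$ have a common tame bound. By (5) and the Arzelà–Ascoli theorem, $\mathcal K_s$ is compact for $|\cdot|_1$. It is also norm-continuous in $s$.

Suppose $\mathbf u=\mathcal K_s\mathbf u$. Then $\mathbf u$ is tame and $z=s\tilde z$, so (6) forces $\bar z=0$. That is, $\sum_j\lambda_jf_jz_j=0$. Integrate this identity against $\prod_{l\ne k}\psi_{jl}$. Because $r-1\ge2$, every term from a component other than $j$ vanishes, and we find that $u_{jk}$ is constant. Thus each $z_j$ is constant, and (A1) gives $z=0$. Hence $\mathbf u=s\mathcal L\mathbf u=0$.

By the Fredholm alternative, $(I-\mathcal K_s)^{-1}$ exists and is bounded uniformly in $s$. Therefore $|\mathbf u|_1\le C\|\mathbf y\|_{(\alpha)}$, and the pointwise bound follows from (5) and (7). □

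Let $a_{jk}=f_{jk}''/f_{jk}$ and $q_{jk}=(\log f_{jk})''$, with $\mathbf a_0=\mathbf q_0=0$. The bias of algorithm $\nu$ will be governed by the tame array
$$\boldsymbol\beta^{(\nu)}=\tfrac12(I-\mathcal L)^{-1}\{\mathbf a+(\nu-1)\mathcal L\mathbf q\}.\tag{8}$$

## 3 An expansion for the fixed points

We start with two properties common to both E-steps. For $\nu=2$, the second is an application of Jensen's inequality in the spirit of Eggermont (1999). Splitting the Gaussian kernel into two halves extends it to npEM.

**Lemma 3.** *For any weights with $\hat\lambda_j>0$, we have $(\log e_{jk})''\ge-h^{-2}$. If $\phi>0$ is integrable and $|(\log\phi)''|\le\Lambda$, then*
$$\frac1n\sum_iw_{ij}\frac{\phi(X_{ik})}{e_{jk}(X_{ik})}\le\exp(\Lambda h^2/2)\int\phi.\tag{9}$$

**Proof:** The function $\log\hat p_{jk}(x)+x^2/(2h^2)$ is convex, and $\mathcal S$ preserves convexity. This gives the first claim.

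For the second, let $b=h\sqrt{\nu/2}$ and $\tilde p=n^{-1}\sum_iw_{ij}K_b(\cdot-X_{ik})$. Then $e_{jk}=\mathcal S_b\tilde p\ge\mathcal N_b\tilde p$ if $\nu=1$, and $e_{jk}=\mathcal N_b\tilde p$ if $\nu=2$. In both cases,
$$\exp(-\Lambda h^2/2)\,\phi/e_{jk}\le\mathcal N_b\phi/\mathcal N_b\tilde p\le\mathcal S_b(\phi/\tilde p).$$
Multiplying the right side by $w_{ij}$ and averaging over the observations gives $\int\phi$. □

We will also use the following consequence of Taylor's theorem and the inequality $e^{t-1}\ge t$:
$$(\log R)''\ge-2h^{-2}\quad\Longrightarrow\quad h|R'(x)|\le\max\{R(x-h),R(x+h)\}.\tag{10}$$

To prove existence later, we study the slightly more general equation
$$w_{ij}=(1-s)w_j^*(\mathbf X_i)+s\Phi_j(\mathbf X_i),\qquad0\le s\le1.\tag{11}$$
Fix a solution and put
$$d=|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|+\sum_{j,k}\|e_{jk}-p_{jk}\|_1.$$
For the rest of this section, suppose that $d\le N^{-1/50}$ for an integer $N$ with $N_0\le N\le n$, where $N_0$ is a large constant. We write $U\preceq V$ if $U\le C_\epsilon N^\epsilon V$ for every $\epsilon>0$. The symbol $\eta$ denotes a positive constant that may decrease from line to line. No constant depends on $n$, $N$, $s$, or the solution. Let
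$$A_k(\tau)=\{x:g_k(x)\ge\tau N^{-1/2}\},\qquad A_k=A_k(1),\qquad\mathbf A=\textstyle\prod_kA_k.$$
Tame functions are $\preceq1$ on $A_k(1/4)$.

Appendix 1 provides an event, of probability tending to one, on which $\max|X_{ik}|\le n$ and
$$|(P_n-P)F|\le C\big\{(H\|F\|_\infty P|F|/n)^{1/2}+H(1+\|F\|_\infty)/n\big\}\tag{12}$$
simultaneously for all $F$ to which we apply this bound. Here $H=n^{1/4}$ if $F$ involves the $e_{jk}$, and $H=\log n$ otherwise. We work on this event and use three facts.

**(F1)** For fixed $\tau$ and $l\ne k$, $P(X_l\notin A_l(\tau)\mid X_k)\le CN^{-0.45}$. Indeed, the conditional density is at most $Cg_l$, and $\int g_l^{0.1}<\infty$.

**(F2)** If $x\in A_k(1/4)$ and $|x'-x|\le n^{-1/20}$, then $|p_{jk}(x')/p_{jk}(x)-1|$ and $|J_k(x')-J_k(x)|$ are $\preceq|x'-x|$. In a convolution of bandwidth at most $2\sqrt h$, more distant points contribute less than any power of $1/n$. This is because all our integrands, including $\log\hat p_{jk}$, are bounded in absolute value by $n^C(1+x'^2)$. We omit such contributions.

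**(F3)** Let $\boldsymbol\xi_k(x)=(P_n-P)[K_h(x-X_k)\mathbf w^*]$, and let $\hat g_k=\sum_j\hat p_{jk}$ be the ordinary kernel estimate of $g_k$. By (12) and (F2), $\hat g_k\le C(g_k+n^{-1/2})$ everywhere, and
$$|\mathcal S_b\boldsymbol\xi_k|\le C\Big\{\frac{g_k\log n}{n(h+b)}\Big\}^{1/2}\quad\text{on }A_k(1/4),\quad0\le b\le\sqrt h.$$

The next lemma turns closeness in $L_1$ into closeness of ratios. In particular, a fitted component cannot have a hole in $A_k$.

**Lemma 4.** *On $A_k$, both $e_{jk}/p_{jk}$ and $\hat p_{jk}/p_{jk}$ equal $1+O(N^{-\eta})$.*

**Proof:** Put $R_{jl}=e_{jl}/p_{jl}$ and $\bar R(\mathbf x)=\sum_jw_j^*(\mathbf x)R_{jk}(x_k)$. Since $\sum_je_{jk}\le\mathcal S^{\nu-1}\hat g_k$, facts (F2) and (F3) give
$$E[\bar R\mid X_k]=\sum_j\pi_{jk}R_{jk}\le1+CN^{-1/10},\qquad R_{jk}\preceq1\qquad\text{on }A_k(1/4).\tag{13}$$

Let $\delta_{jl}=\min(1,|R_{jl}-1|)$ on $A_l$ and $\delta_{jl}=1$ elsewhere. Set $\delta(\mathbf x)=|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|+\sum_j\sum_{l\ne k}\delta_{jl}(x_l)$ and $M=N^{1/200}$. Because $\int g_l^2/p_{jl}<\infty$, the Cauchy–Schwarz inequality and (F1) yield
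$$E[\delta\mid X_k]\le C(\sqrt d+N^{-0.45})\le CM^{-2}.$$
Where $\delta$ is below a small constant, (3) gives $\sum_j\Phi_j/R_{jk}\ge(1-C\delta)/\bar R$. Jensen's inequality gives $\sum_jw_j^*/R_{jk}\ge1/\bar R$. Hence, at every observation,
$$\sum_jw_{ij}/R_{jk}\ge\min(3,1/\bar R)-C\delta,\tag{14}$$
where $C$ is large enough to make the right side negative when $\delta$ is not small.

Fix $x_0\in A_k(1/2)$. Let $\chi(x)=\exp\{-(x-x_0)^2/(2M^2h^2)\}$ and $\chi_0=\chi1_{A_k(1/4)}$, regarded as functions of $X_k$. Apply (9) to $\phi=\chi p_{jk}$, sum over $j$, and use (14):
$$P_n[\chi_0\{\min(3,1/\bar R)-C\delta\}]\le(1+CM^{-2})P\chi_0.$$
Since $P\chi_0\asymp Mhg_k(x_0)$, the bound (12) lets us replace $P_n$ by $P$ at a cost of $CN^{-1/40}P\chi_0$. Now use (13) and the inequality $\min(3,1/t)\ge2-t+(t-1)^2/(1+t)$ to obtain
$$P[\chi_0(\bar R-1)^2]\preceq M^{-2}P\chi_0.$$
By (4), it follows that $\int_{x_0-h}^{x_0+h}(R_{jk}-1)^2\preceq h/M$. On this interval $|R_{jk}'|\preceq1/h$, by Lemma 3, (10) and (13). Therefore $|R_{jk}(x_0)-1|^3\preceq1/M$.

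This proves the first claim on the larger set $A_k(1/2)$. Thus $w_{ij}-w_j^*(\mathbf X_i)=O(N^{-\eta})$ whenever $\mathbf X_i\in\prod_lA_l(1/2)$. For $x\in A_k$, the other observations contribute $O(N^{-1/4}g_k(x))$ to (2), by (F1), (F2) and (12). The second claim now follows from (F3). □

Define bounded arrays by
$$u_{jk}=1_{A_k}\Big(\frac{\hat p_{jk}}{p_{jk}}-1\Big),\qquad v_{jk}=1_{A_k}\log\frac{e_{jk}}{p_{jk}},\qquad\boldsymbol\zeta_k=1_{A_k}D_k^{-1}\boldsymbol\xi_k,$$
with $u_{j0}=\hat\lambda_j/\lambda_j-1$, $v_{j0}=\log(1+u_{j0})$, and $\boldsymbol\zeta_0=0$. Smoothing leaves the zeroth entry of an array unchanged.

Write $\|\cdot\|=\|\cdot\|_{(0.9)}$ and $\Delta=\|\mathbf u\|+N^{-2/5}$. Call an array *negligible* if its norm is $O(N^{-\eta}\Delta)$, and let $\doteq$ denote equality up to a negligible array. A bounded function supported outside $A_k(2)$ has norm $O(N^{-0.45})$, so it is negligible. The same conclusion holds for a tame function supported there. We therefore need to check each relation below only on $A_k(2)$ and in the zeroth entry. Note that $\|\boldsymbol\zeta\|\preceq N^{-2/5}$.

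**Lemma 5.** *With $\mathbf y_s=\frac12\{\mathbf a+s(\nu-1)\mathcal L\mathbf q\}$,*
$$\mathbf u\doteq s\mathcal J\mathcal S^\nu\mathbf u+s\mathcal C\mathbf u+h^2\mathbf y_s+\boldsymbol\zeta.\tag{15}$$

**Proof:** Lemma 4 and the expansion $\mathcal S\log p_{jk}=\log p_{jk}+h^2q_{jk}/2+O(h^3)$ give
$$\mathbf v\doteq\mathcal S^{\nu-1}\mathbf u+\tfrac12(\nu-1)h^2\mathbf q.\tag{16}$$
In particular, $\|\mathbf v\|\le C\Delta$. Let $z$ be associated with $\mathbf v$. Then $|z|=O(N^{-\eta})$ and $E[|z|\mid X_k]\le C\Delta g_k^{-0.9}$. On $\mathbf A$ we have $\Phi_j\propto w_j^*\exp z_j$, so everywhere
$$\Phi_j-w_j^*=w_j^*(z_j-\bar z)+O(N^{-\eta}|z|+1_{\mathbf A^c}).\tag{17}$$
By (2) and (11),
$$\hat p_{jk}(x)=\mathcal Sp_{jk}(x)+\xi_{jk}(x)+sP_n[K_h(x-X_k)(\Phi_j-w_j^*)].$$

Take $x\in A_k(2)$. The last integrand has $P|F|\le C\Delta g_k(x)^{0.1}$. Apply (12) to its restriction to $\mathbf A$, and separately to the bound $K_h(x-X_k)1_{\mathbf A^c}$ on the remainder. The cost of replacing $P_n$ by $P$ is at most
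$$C\{(n^{-0.55}\Delta g_k^{0.1})^{1/2}+n^{-0.55}+N^{-0.45}g_k\}\le CN^{-0.05}\Delta g_k^{0.1}.$$
By (17), the $P$-integral equals $\mathcal S[p_{jk}(\mathcal L\mathbf v)_{jk}](x)+O(N^{-\eta}\Delta g_k^{0.1})$. Divide by $p_{jk}(x)$, and use (F2) and (5) to freeze $p_{jk}$, $J_k$ and $\mathcal C\mathbf v$ inside the convolution. This gives
$$\mathbf u\doteq\tfrac12h^2\mathbf a+\boldsymbol\zeta+s\mathcal J\mathcal S\mathbf v+s\mathcal C\mathbf v.\tag{18}$$
The zeroth entry is obtained in the same way without the factor $K_h$, since $(P_n-P)\mathbf w^*$ is negligible.

Finally, $\mathcal C$ integrates $\mathbf u_l$ against kernels whose $x_l$-derivatives are bounded by $g_l$ times a tame function. Moving the convolution onto these kernels shows that
$$\mathcal C\mathcal S_b\mathbf u\doteq\mathcal C\mathbf u\qquad(b\le\sqrt h).\tag{19}$$
Substituting (16) in (18) proves the lemma. □

**Lemma 6.** *Let $\boldsymbol\upsilon_0=0$ and $\boldsymbol\upsilon_k=1_{A_k}\sum_{t\ge0}s^tJ_k^tD_k^{-1}\mathcal S^{\nu t}\boldsymbol\xi_k$. Then*
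$$\|\mathbf u-h^2(I-s\mathcal L)^{-1}\mathbf y_s-\boldsymbol\upsilon\|=O(N^{-2/5-\eta}).\tag{20}$$
*Moreover, $d+\sum_{j,k}\|\hat p_{jk}-p_{jk}\|_1\preceq N^{-2/5}$.*

**Proof:** We split $\mathbf u$ into a slowly varying part $\bar{\mathbf u}=\mathcal S_b\mathbf u$, with $b=\sqrt h$, and a remainder.

Apply $\mathcal S_b$ to (15). By (F2) and (F3), $\mathcal S_b\boldsymbol\zeta\doteq0$. Since $\mathbf y_s$ has a tame derivative, (F2) and (5) give
$$\bar{\mathbf u}\doteq s\mathcal J\mathcal S^\nu\bar{\mathbf u}+s\mathcal C\mathbf u+h^2\mathbf y_s.\tag{21}$$
The kernels of $\mathcal S^\nu\mathcal S_b$ and $\mathcal S_b$ differ by $O(h)$ in $L_1$. Together with (19), this turns (21) into $\bar{\mathbf u}\doteq s\mathcal L\bar{\mathbf u}+h^2\mathbf y_s$. The loss of $\epsilon$ in Lemma 2 costs at most $N^\epsilon$ on $A_k$, so
$$\bar{\mathbf u}\doteq h^2(I-s\mathcal L)^{-1}\mathbf y_s.$$

Subtracting (21) from (15), we see that $\mathbf u_k^\circ=1_{A_k}(\mathbf u_k-\bar{\mathbf u}_k)$ satisfies
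$$\mathbf u^\circ_k\doteq\mathcal T\mathbf u^\circ_k+\boldsymbol\zeta_k,\qquad\mathcal T=s1_{A_k}J_k\mathcal S^\nu.$$
On functions supported in $A_k$, use the norm $\sup_xg_k(x)^{0.9}\langle\mathbf u_k,\mathbf u_k\rangle_x^{1/2}$. It is equivalent to $\|\cdot\|$ up to factors $\preceq1$. By Lemma 1 and (F2), $\mathcal T$ has norm at most $1-\theta$, where $0<1/\theta\preceq1$. Hence $\mathbf u_k^\circ\doteq\sum_t\mathcal T^t\boldsymbol\zeta_k$.

The terms with $t>N^{0.01}$ have a negligible sum, both here and in $\boldsymbol\upsilon_k$. For smaller $t$ and $x\in A_k(2)$, only points within $2th\log n$ of $x$ matter in $\mathcal T^t\boldsymbol\zeta_k(x)$. Freezing all the matrices at $x$ then costs $\preceq t^2N^{-1/5}N^{-2/5}$ in norm, by (F2) and telescoping. These errors also have a negligible sum.

Thus $\mathbf u\doteq h^2(I-s\mathcal L)^{-1}\mathbf y_s+\boldsymbol\upsilon$. The right side has norm $\preceq N^{-2/5}$. Absorbing the error $O(N^{-\eta}\Delta)$ gives $\Delta\preceq N^{-2/5}$, and (20) follows.

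The $L_1$ bounds hold on $A_k$ because $\int g_k^{0.1}<\infty$. They extend to the whole line by (F1) and $\int e_{jk}\le\int\hat p_{jk}=\hat\lambda_j$. □

## 4 Inference for the densities

Let $\rho=\sum_{j,k}\|\hat\lambda_j\hat f_{jk}-\lambda_jf_{jk}\|_1$. We first show that (20) holds with $N=n$ throughout a fixed neighborhood $\rho\le\varepsilon_0$.

If $d$ is below a small constant, take $N=\min(n,\lfloor d^{-50}\rfloor)$. Were $N<n$, Lemma 6 would give $(N+1)^{-1/50}<d\le CN^{-1/3}$, which is impossible for large $N$. So $N=n$.

It remains to check that $\rho\to0$ and $n\to\infty$ imply $d\to0$. Only $\nu=2$ needs an argument. Along a subsequence, $\hat p_{jk}(x+ht)\to p_{jk}(x)$ for almost every $(x,t)$. The functions $t\mapsto\log\hat p_{jk}(x+ht)+t^2/2$ are convex, so for almost every $x$ they are eventually bounded below by $-C_x(1+|t|)$. By (F3) they are bounded above by $C+t^2/2$. Dominated convergence gives $\mathcal N\hat p_{jk}\to p_{jk}$ almost everywhere. Since $\int\mathcal N\hat p_{jk}\le\hat\lambda_j\to\lambda_j$, Scheffé's lemma gives $d\to0$.

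Next we prove that a fixed point exists. Take $\varepsilon_0<\min_j\lambda_j/2$. Let $s(w)\in[0,1]$ be a continuous function of the weights, equal to $1$ when $\rho\le\varepsilon_0/2$ and to $0$ when $\rho\ge\varepsilon_0$. By Brouwer's theorem, (11) has a solution with $s=s(w)$. The case $s=0$ is impossible, because the weights $w_j^*(\mathbf X_i)$ have $\rho\to0$ by (F3) and Scheffé's lemma. Hence $\rho<\varepsilon_0$. Lemma 6 then gives $\rho\to0$, so $s=1$.

With $s=1$ and $N=n$, the identity $D_kJ_k=J_k^\top D_k$ turns (20) into
$$\hat f_{jk}(x)-f_{jk}(x)=h^2\gamma^{(\nu)}_{jk}(x)+\lambda_j^{-1}\Xi_{jk}(x)+O\big(n^{-2/5-\eta}g_k(x)^{0.1}\big)\tag{22}$$
on $A_k$. Here $\gamma_{jk}^{(\nu)}=f_{jk}\cdot(\beta^{(\nu)}_{jk}-\beta^{(\nu)}_{j0})$ and
$$\boldsymbol\Xi_k(x)=(P_n-P)\Big[\sum_{t\ge0}\{J_k(x)^\top\}^t\,K_{h\sqrt{1+\nu t}}(x-X_k)\,\mathbf w^*\Big].\tag{23}$$
Each algorithm thus has an equivalent kernel. Every pass through the missing information adds one convolution for npEM and two for the smoothed algorithm.

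After rescaling by $h$, the kernel in (23) is bounded and integrable, locally uniformly in $x$. By Lyapunov's theorem, $\sqrt{nh}\,\boldsymbol\Xi_k(x)$ is asymptotically normal, with independent limits at distinct points. By Rosenthal's inequality, its moments are bounded on compact sets. Since $g_kE[\mathbf w^*\mathbf w^{*\top}\mid X_k]=D_kQ_k$, the limiting covariance is
$$\sum_{t,t'\ge0}\frac{(J_k^\top)^tD_kQ_kJ_k^{t'}}{\sqrt{2\pi\{2+\nu(t+t')\}}}=\frac{D_k\,\varphi_\nu(J_k)}{2\sqrt\pi},\qquad\varphi_\nu(\kappa)=(1-\kappa)\sum_{t\ge0}\frac{(t+1)\kappa^t}{\sqrt{1+\nu t/2}}.$$

The same facts show that the integral of $n^{4/5}(h^2\gamma_{jk}^{(\nu)}+\Xi_{jk}/\lambda_j)^2$ over a compact set has a convergent mean and a variance tending to zero. On $A_k$, Lemma 1, (F2) and Minkowski's inequality bound $nhE|\boldsymbol\Xi_k|^2$ by $g_k$ times a tame function, which is integrable. So the compact set may be replaced by $A_k$. Outside $A_k$, both $f_{jk}$ and $\hat f_{jk}$ are $O(n^{-1/2})$ and have mass $O(n^{-1/3})$. That region therefore contributes $o(n^{-4/5})$ to the integrated squared error.

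These arguments, together with Appendix 2 for the assertion about maximizers, prove the following theorem. Define
$$v^{(\nu)}_{jk}(x)=\frac{f_{jk}(x)}{2\sqrt\pi\,\lambda_j}\big[\varphi_\nu(J_k(x))\big]_{jj},\qquad V_{jk}^{(\nu)}=\int v_{jk}^{(\nu)},\qquad B_{jk}^{(\nu)}=\int\big(\gamma_{jk}^{(\nu)}\big)^2.$$

**Theorem 1.** *Assume (A1)–(A3), $r\ge3$, a Gaussian kernel, and $h=cn^{-1/5}$. There is an $\varepsilon_0>0$ such that, with probability tending to one, each algorithm has a fixed point with $\rho\le\varepsilon_0$, and every global maximizer of the smoothed likelihood is such a fixed point for $\nu=2$ after relabeling. For any choice of such fixed points and every $j,k,x$,*
$$\hat\lambda_j=\lambda_j+h^2\lambda_j\beta_{j0}^{(\nu)}+o_P(h^2),$$
$$n^{2/5}\{\hat f_{jk}(x)-f_{jk}(x)\}\xrightarrow{\ d\ }N\big(c^2\gamma_{jk}^{(\nu)}(x),\ v_{jk}^{(\nu)}(x)/c\big),$$
$$n^{4/5}\int(\hat f_{jk}-f_{jk})^2\xrightarrow{\ P\ }c^4B_{jk}^{(\nu)}+V_{jk}^{(\nu)}/c.$$

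## 5 Comparison and examples

All statements in this section concern the fixed points of Theorem 1.

### 5.1 Variance and bias

Let $G$ be geometric, taking the value $t\ge1$ with probability $(1-\kappa)\kappa^{t-1}$. Then
$$\varphi_2(\kappa)=E\sqrt G,\qquad\varphi_1(\kappa)=E\Big[\sqrt G\,\sqrt{\tfrac{2G}{G+1}}\,\Big].\tag{24}$$
Both equal $1$ at $\kappa=0$, and $1<\varphi_2<\varphi_1<\sqrt2\,\varphi_2$ on $(0,1)$. By Lemma 1, $[\varphi_\nu(J_k)]_{jj}$ is a weighted average of $\varphi_\nu$ over the eigenvalues of $J_k$. The weights do not depend on $\nu$, and the eigenvalue $0$ receives weight $\pi_{jk}<1$. The strict inequalities therefore survive the averaging.

By (8), the two bias arrays agree exactly when $\mathcal L\mathbf q=0$. The function $z_j$ associated with $\mathbf q$ is the Laplacian of $\log f_j$. By (6) and the definition of $\mathcal L$, we have $\mathcal L\mathbf q=0$ exactly when $z_j$ does not depend on $j$. We have proved the following.

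**Theorem 2.** *Under the assumptions of Theorem 1, for all $j,k,x$,*
$$\frac{f_{jk}(x)}{2\sqrt\pi\,\lambda_j}<v_{jk}^{(2)}(x)<v_{jk}^{(1)}(x)<\sqrt2\,v_{jk}^{(2)}(x).$$
*The two algorithms have the same asymptotic biases for all weights and densities if and only if every $\log(f_j/f_{j'})$ is harmonic.*

The leftmost quantity is the variance constant of the kernel estimate based on known labels.

### 5.2 Normal location mixtures

Suppose the true $f_{jk}$ is $N(\mu_{jk},\sigma_k^2)$, with $\mu_{1k},\dots,\mu_{mk}$ distinct for each $k$. The algorithms do not use this information. Conditions (A1)–(A3) hold, and the log likelihood ratios are linear, so $B_{jk}^{(1)}=B_{jk}^{(2)}$.

Now let the component means approach a common point. Then $Q_k(x)\to\mathbf 1\boldsymbol\lambda^\top$, so $m-1$ eigenvalues of $J_k(x)$ tend to one. By Fatou's lemma, $V_{jk}^{(2)}\to\infty$. Equation (24) gives $\varphi_1\ge(\sqrt2-\epsilon)\varphi_2-C_\epsilon$ for every $\epsilon>0$, and hence $V_{jk}^{(1)}/V_{jk}^{(2)}\to\sqrt2$. Combining this with Theorems 1 and 2 gives our answer for this family.

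**Theorem 3.** *For every such normal location mixture with $r\ge3$, a Gaussian kernel, and $h=cn^{-1/5}$, the smoothed algorithm has strictly smaller integrated squared error than npEM for all $mr$ densities, with probability tending to one. At the same bandwidth, npEM needs $V_{jk}^{(1)}/V_{jk}^{(2)}$ times as many observations to attain the same first-order error for $f_{jk}$. This factor lies in $(1,\sqrt2)$, and its supremum over these mixtures is $\sqrt2$.*

**Remark:** The two equivalent kernels differ only through $J_k$, and $\int f_{jk}(J_k)_{jj}=E_j(1-w_j^*)$. The normal benchmark of Levine et al. (2011) has unit variances and means $(0,0,0)$ and $(3,4,5)$. There this quantity is at most $\frac12\{(1-\lambda_j)/\lambda_j\}^{1/2}e^{-50/8}$, which is below $0.003$ when $\lambda_j\ge0.1$. Very little information is missing, which is consistent with the tie they observed.

### 5.3 A mixture with one rough component

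Take a normal location mixture with $m=2$, and replace $f_{11}$ by the density proportional to $f_{11}(x)\exp(\omega^{-3/2}\cos\omega x)$. Conditions (A1)–(A3) hold for each $\omega$.

As $\omega\to\infty$, the changes in $\log f_{11}$ and its first derivative tend to zero uniformly. Hence Lemma 1 and (5) hold uniformly in large $\omega$. The operators $\mathcal K_1$ converge in norm, so Lemma 2 with $s=1$ also holds uniformly. By dominated convergence, $V_{21}^{(1)}/V_{21}^{(2)}$ tends to its value for the normal mixture, which is below $\sqrt2$.

Equation (8) gives
$$\boldsymbol\beta^{(2)}-2\boldsymbol\beta^{(1)}=-\tfrac12(I-\mathcal L)^{-1}(\mathbf a-\mathbf q)-\tfrac12\mathbf q.$$
Since $a_{jk}-q_{jk}=\{(\log f_{jk})'\}^2$ and $q_{21}$ is constant, $\gamma^{(2)}_{21}-2\gamma_{21}^{(1)}$ stays bounded in $L_2$.

On the other hand, $\boldsymbol\beta_1^{(1)}=Q_1^{-1}\{\mathbf a_1/2+(\mathcal C\boldsymbol\beta^{(1)})_1\}$ and $|\boldsymbol\beta^{(1)}|_1=O(\sqrt\omega)$. By (5), on $[0,1]$,
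$$\omega^{-1/2}\gamma_{21}^{(1)}(x)=-\tfrac12f_{21}(x)\,[Q_1(x)^{-1}]_{21}\cos\omega x+L_\omega(x)+o(1),$$
where the $L_\omega$ are uniformly bounded and uniformly Lipschitz. The entry $[Q_1^{-1}]_{21}$ is negative and bounded away from zero. Integrating against $\cos\omega x$ shows that $B_{21}^{(1)}\to\infty$. Therefore $B_{21}^{(2)}/B_{21}^{(1)}\to4$: roughness in one component biases the other twice as much under the smoothed algorithm.

The minimum over $c$ of $c^4B+V/c$ is a constant multiple of $(V^4B)^{1/5}$. The ratio of $V^4B$ for npEM to $V^4B$ for the smoothed algorithm has a limit below $(\sqrt2)^4/4=1$. This proves the last theorem.

**Theorem 4.** *For all sufficiently large $\omega$, this mixture satisfies (A1)–(A3), and npEM has the smaller limiting integrated squared error for $f_{21}$ when each algorithm uses its best constant $c$.*

## 6 Discussion

Smoothing the E-step has a statistical effect as well as a computational one. Under our conditions it always reduces the asymptotic variance of the density estimates. It does so at no cost in bias when the components are exponential tilts of one another.

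Theorem 1 also bears on bandwidth selection. When $B_{jk}^{(\nu)}>0$, the best constant for $f_{jk}$ is $\{V_{jk}^{(\nu)}/(4B_{jk}^{(\nu)})\}^{1/5}$. It depends on the algorithm, on the overlap between components, and on the roughness of the other components.

Our results concern fixed points near the truth. We do not prove that npEM converges to one from a given start. The integrated errors converge in probability, and we make no claim about their expectations. Condition (A2) excludes double exponential components, and (A3) excludes normal components with unequal variances. Other kernels, data-driven bandwidths, and blocks of identically distributed coordinates are not covered.

## Appendix 1: A uniform bound on sample averages

We prove (12). Markov's inequality gives $\max|X_{ik}|\le n$ with probability tending to one. Each $\hat p_{jk}$ in Section 3 is then the convolution of $K_h$ with a measure on $[-n,n]$ of mass between $\lambda_j/2$ and $1$. We let it range over this deterministic class. In particular, $|\log\hat p_{jk}(x)|\le n^C(1+x^2)$.

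By (A2), all the sets $A_k(1/4)$ lie in $I_n=[-n^{1/21},n^{1/21}]$ for large $n$. On $I_n$, the $t$th derivative of $e_{jk}$ (if $\nu=1$) or of $\log e_{jk}$ (if $\nu=2$) is at most $n^Ch^{-t}\sqrt{t!}$. For $\nu=1$ this follows from Fourier inversion. For $\nu=2$ it follows from Cauchy–Schwarz and
$$(\mathcal S\phi)^{(t)}(x)=h^{-t}E[\phi(x+hZ)\mathrm{He}_t(Z)],$$
where $Z$ is standard normal and $\mathrm{He}_t$ is the Hermite polynomial.

Take Taylor polynomials of degree $\lceil\log n\rceil$ on intervals of length $h$ and round their coefficients. Since $e_{jk}\le1/h$, this gives a supremum-norm net for the $e_{jk}$ on $I_n$, of any prescribed polynomial accuracy. Its log-cardinality is $O(n^{1/21}h^{-1}\log^2n)=o(n^{1/4})$.

For each $N$, the functions to which we apply (12) form finitely many families. They are indexed by boundedly many real parameters, namely a location in $[-2n,2n]$, a bandwidth in $[h,1]$ and $\hat{\boldsymbol\lambda}$, and possibly by the restrictions of the $e_{jk}$ to $I_n$. Each family is $n^C$-Lipschitz in these indices for the supremum norm. This holds because $p_{jk}\ge1/n$ on $A_k(1/4)$, and because $\Phi$ enters only on $\mathbf A$, where we may restrict to $e_{jk}\ge p_{jk}/2$.

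Each family therefore has an $n^{-3}$-net of log-cardinality $O(H)$. Bernstein's inequality and a union bound over these nets and over $N\le n$ give (12).

## Appendix 2: Consistency of the maximizer

Let $\tilde g=\sum_j\hat\lambda_j\prod_k\mathcal N\hat f_{jk}$ maximize $\sum_i\log\tilde g(\mathbf X_i)$. The M-step is the unique minimizer of the majorizing function (Levine et al., 2011), so the components of positive weight satisfy (2) and (3) as a fixed point. By Section 4, it suffices to show that $d\to0$ after relabeling.

Condition (A2) gives $\mathcal Nf_{jk}\ge e^{-Ch^2}f_{jk}$, so $\prod_i(\tilde g/g)(\mathbf X_i)\ge e^{-Cnh^2}$. With probability tending to one, the sample lies in $[-T,T]^r$, where $T=n^{1/9}$. Each $\mathcal N\hat f_{jk}$ has integral at most one and is bounded by $1/h$. By Lemma 3 and (10), it is $h^{-2}$-Lipschitz.

Bracket these functions on $[-T,T]$ to accuracy $n^{-1/10}/T$, and round the weights upward to multiples of $n^{-1/10}$. This produces $\exp\{O(T^2h^{-2}n^{1/10})\}=\exp\{o(n^{9/10})\}$ deterministic functions $U$ supported on the cube. One of them dominates $\tilde g$ there, with excess integral $O(n^{-1/10})$. By Markov's inequality,
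$$\Pr\Big\{\prod_i(U/g)(\mathbf X_i)\ge e^{-Cnh^2}\Big\}\le e^{Cnh^2}\Big(\int\sqrt{Ug}\Big)^n.$$
A union bound shows that the dominating $U$ satisfies $\int\sqrt{Ug}\ge1-n^{-1/10}$ with probability tending to one. Since $\int\tilde g\le1$, we obtain $\varepsilon:=\|\tilde g-g\|_1=O(n^{-1/20})$.

We pass to the parameters by simultaneous diagonalization, as in Bonhomme et al. (2016). Write $\tilde g=\sum_j\alpha_j\prod_k\phi_{jk}$ with probability densities $\phi_{jk}$, and let $(\Psi_k)_{j'j}=\int\psi_{j'k}\phi_{jk}$. For $k\ne l$,
$$\Psi_k\operatorname{diag}(\alpha)\Psi_l^\top=\operatorname{diag}(\boldsymbol\lambda)+O(\varepsilon).$$
All three factors are bounded, so they have bounded inverses. Insert a test function $|\phi|\le1$ in a third coordinate $k'$, and multiply the resulting identity by the inverse of the one above. This yields
$$(\Psi_k)_{j'j}\int\phi\,(\phi_{jk'}-f_{j'k'})=O(\varepsilon).$$

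Because $\det\Psi_1$ is bounded away from zero, we may relabel so that the diagonal entries of $\Psi_1$ are too. Then $\|\phi_{jk'}-f_{jk'}\|_1=O(\varepsilon)$ for $k'\ne1$. It follows that $\Psi_2$ and $\Psi_3$ equal $I+O(\varepsilon)$, which gives the same bound for $k'=1$ and for $\alpha-\boldsymbol\lambda$.

Finally, $\alpha_j=\hat\lambda_j\prod_k\int\mathcal N\hat f_{jk}\le\hat\lambda_j$ and $\sum_j\hat\lambda_j=1$. Hence $\hat\lambda_j=\lambda_j+O(\varepsilon)$ and $\int\mathcal N\hat f_{jk}=1-O(\varepsilon)$, so $d=O(\varepsilon)$. □
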